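\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\M}{\bm{M}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\Mh}{\hat{\bm{M}}}
\newcommand{\PO}{\mathcal{P}_{\Omega}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}[1]{\Vert #1\Vert_{\textup{S}_p}^p}
\DeclareMathOperator{\rank}{rank}

\title{Sharp Rates for Factor Group-Sparse Regularization\\ in Low-Rank Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the error rate of matrix completion with the factor group-sparse regularizers of Fan, Ding, Chen, and Udell, which are factored forms of the Schatten-$p$ quasi-norms.
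Their bound for $N$ uniformly sampled entries of an $n\times n$ matrix has order $(n\log n/N)^{1-p/2}$. It needs $N\gtrsim n\log^2 n$ and depends on the largest entry of the estimate.
We show that the same estimator, clipped after fitting, has error of order $(n/N)^{1-p/2}$, with no logarithm, no sample size condition, and no dependence on the entries of the estimate.
Moreover, the entries may be observed with arbitrary unknown probabilities: our bound on the prediction error depends on them only through the largest expected number of observations in a row or column.
The rate is minimax optimal for every sampling pattern with balanced marginals.
Finally, we prove that a smaller $p$ is strictly better in the worst case. For each $0<p\leq 1$ we construct a rank-two problem with uniform marginals on which no tuning of the Schatten-$p$ penalty beats the rate $(n/N)^{1-p/2}$, while every smaller exponent does so by a polynomial factor.
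\end{abstract}

\section{Introduction}
Many data sets form matrices that are close to low rank and are only partly observed. Ratings given by users to products are a standard example.
Low-rank matrix completion (LRMC) predicts the missing entries by fitting the observed ones while penalizing a surrogate for the rank.
We study how the prediction error depends on the choice of surrogate.

\paragraph{LRMC}
Let $\M\in\R^{m\times n}$ with $m\leq n$, and let $\M_e=\M+\bm{E}$, where $\bm{E}$ has iid $\mathcal{N}(0,\epsilon^2)$ entries and $\epsilon\geq 0$.
We see $\M_e$ on a random set $\Omega$, which contains each $(i,j)$ with probability $\rho_{ij}\in[0,1]$, independently of the other entries and of $\bm{E}$.
Write $N=\sum_{ij}\rho_{ij}$ for the expected sample size, and fix $k>0$ such that
\begin{equation}\label{eq:k}
\sum_{j}\rho_{ij}\leq k\ \text{ for every row } i,\qquad \sum_{i}\rho_{ij}\leq k\ \text{ for every column } j.
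\end{equation}
We measure error by $\Vert\X\Vert_\rho^2:=\sum_{ij}\rho_{ij}X_{ij}^2$. Thus $\Vert\Mh-\M\Vert_\rho^2/N$ is the mean squared error of $\Mh$ at a new entry drawn in proportion to $\rho_{ij}$.
Under \emph{uniform sampling}, $\rho_{ij}=\rho$, we take $k=\rho n$, and $\Vert\X\Vert_\rho^2=\rho\Vert\X\Vert_F^2$.

\paragraph{Schatten-$p$ norms and factor regularizations}
For $0<p\leq 1$ let $\Sp{\X}=\sum_j\sigma_j^p(\X)$. The case $p=1$ is the nuclear norm $\Vert\X\Vert_*$.
Fan, Ding, Chen, and Udell \cite{fan2019} introduced factor group-sparse regularizers (FGSR), which represent these quantities without the singular value decomposition (SVD). If $\alpha>0$, $p=\frac{2q}{2+q}$, and $d\geq\rank(\X)$, then
\begin{equation}\label{eq:var}
\min_{\X=\sum_{j=1}^d\bm{a}_j\bm{b}_j^T}\ \sum_{j=1}^d\Big(\frac1q\Vert\bm{a}_j\Vert^q+\frac{\alpha}{2}\Vert\bm{b}_j\Vert^2\Big)=\frac{\alpha^{p/2}}{p}\Sp{\X}.
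\end{equation}
They proved this for $q\in\{1,\frac12,\frac14,\dots\}$. Such identities are now known for all exponents \cite{giampouras2020,chen2026}, and we use \eqref{eq:var} for all $0<q\leq2$.
The resulting estimators solve
\begin{equation}\label{eq:pen}
\mathop{\textup{minimize}}_{\A,\B}\ \frac12\Vert\PO(\M_e-\A\B)\Vert_F^2+\gamma\sum_{j=1}^d\Big(\frac1q\Vert\bm{a}_j\Vert^q+\frac{\alpha}{2}\Vert\bm{b}_j\Vert^2\Big),
\end{equation}
or the constrained version
\begin{equation}\label{eq:con}
\mathop{\textup{minimize}}_{\Sp{\X}\leq R,\ \rank(\X)\leq d}\ \Vert\PO(\M_e-\X)\Vert_F^2 .
\end{equation}

\paragraph{Error bounds under uniform sampling}
The main statistical result of Fan et al.\ \cite[Theorem 3]{fan2019} concerns a solution $\Mh$ of \eqref{eq:con} when $\M$ is feasible, sampling is uniform, and $|\Omega|\geq\frac{32}{3}n\log^2n$. With $\hat\zeta=\max\{\Vert\M\Vert_\infty,\Vert\Mh\Vert_\infty\}$, it gives\footnote{The bound in \cite{fan2019} is written in terms of $\epsilon_0=\sqrt{mn}\,\epsilon$. We read its entrywise bound on the same scale as $\epsilon_0$, and we replace $|\Omega|$ by its mean.}
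\begin{equation}\label{eq:old}
\Vert\Mh-\M\Vert_F^2\lesssim\max\Big\{\hat\zeta^2\,\frac{n\log n}{\rho},\ R\Big((\epsilon+\hat\zeta)^2\,\frac{n\log n}{\rho}\Big)^{1-p/2}\Big\}
\end{equation}
with probability at least $1-5n^{-2}$.
This bound leaves two questions. It depends on $\Vert\Mh\Vert_\infty$, which can be as large as $R^{1/p}$. It also does not separate FGSR from convex methods, because Negahban and Wainwright \cite{negahban2012} obtain the same rate over Schatten-$p$ balls with the nuclear norm and an entrywise constraint.

Among other related results, Rohde and Tsybakov \cite{rohde2011} bound the error of Schatten-$p$ penalization on the observed entries. Klopp \cite{klopp2015} and Liu and Weng \cite{liu2024} remove the logarithm for nuclear norm methods and exactly low-rank $\M$. Chen, Sun, and Zhang \cite{chen2026} bound the error of certain critical points of factored Schatten problems. They assume restricted strong convexity over all low-rank matrices, which entrywise sampling does not provide.

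\paragraph{Error bounds under general sampling}
The bounds we know for general sampling are of two types.
Fast rates need a product sampling distribution \cite{negahban2012}, or they deteriorate with the smallest probability $\rho_{\min}$. For example, for entries and noise of unit size, \cite[Theorem 5]{klopp2015} gives $\Vert\Mh-\M\Vert_\rho^2\lesssim\rank(\M)(k+\log n)/\rho_{\min}$.
Bounds for Schatten classes that depend only on the marginals have the slow order $N^{-1/2}$. They are due to Foygel et al.\ \cite{foygel2011} for $p=1$ and to Ledent and Alves \cite{ledent2024} for $p<1$.
The latter work is the closest to ours. It treats iid samples and bounded Lipschitz losses, and under uniform marginals it obtains order $\sqrt{rn/N}$ up to logarithms, where $r$ is a rank-like measure of the Schatten-$p$ constraint. The exponent of $N$ in that bound does not improve as $p$ decreases.

\paragraph{Our results and contributions}
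We analyze \eqref{eq:pen} and \eqref{eq:con} as they stand. The only added step is to clip the fitted entries to the known range of $\M$.
\begin{itemize}[leftmargin=20pt,itemsep=0pt]
\item We prove a bound with exponent $1-p/2$ for arbitrary probabilities $\rho_{ij}$ (Theorem~\ref{thm:main}). It involves neither $\rho_{\min}$, nor $\Vert\Mh\Vert_\infty$, nor a logarithm, and it holds at every sample size. For uniform sampling it sharpens \eqref{eq:old} (Corollary~\ref{cor:unif}).
\item We give bounds that hold for all factors $\A$ and $\B$ at once, including one for general losses (Theorems~\ref{thm:any} and \ref{thm:loss}).
\item We prove a matching minimax lower bound for each sampling pattern with balanced marginals, including in the noiseless case (Theorem~\ref{thm:minimax}).
\item We show that the exponent $1-p/2$ is exact for \eqref{eq:pen}, even for a matrix of rank two and the best $\gamma$ (Theorem~\ref{thm:sep}). Hence FGSR can beat the nuclear norm by a power of $N/n$.
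\end{itemize}

\paragraph{Notation}
The factors are $\A=[\bm{a}_1,\dots,\bm{a}_d]\in\R^{m\times d}$ and $\B=[\bm{b}_1,\dots,\bm{b}_d]^T\in\R^{d\times n}$.
We write $\Vert\cdot\Vert$ for the Euclidean norm and $\Vert\cdot\Vert_\infty$ for the largest absolute entry. The operator $\PO$ sets the entries outside $\Omega$ to zero, and $[\X]_\zeta$ projects every entry of $\X$ onto $[-\zeta,\zeta]$.
Given $\zeta>0$ with $\zeta\geq\Vert\M\Vert_\infty$, and $t>0$, put
\[
\nu=\max\{\zeta,\epsilon\},\qquad \theta=\frac{n}{\sqrt k},\qquad \tau=\nu\theta,\qquad
\Lambda_t(\X)=\sum_j\log\Big(1+\frac{\sigma_j(\X)}{t}\Big).
\]
The letters $c$ and $C$ denote positive numerical constants, and $C_0=2\cdot10^4$. We have not optimized constants. The supplement, which follows the references, contains the proofs.

\section{Generalization error bounds for arbitrary sampling}

\subsection{Bound with optimal solution}
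Besides \eqref{eq:pen} and \eqref{eq:con}, we consider a factored form of the log-determinant penalty of \cite{fazel2003}:
\begin{equation}\label{eq:log}
\mathop{\textup{minimize}}_{\A,\B}\ \frac12\Vert\PO(\M_e-\A\B)\Vert_F^2+\frac{C_0\nu^2n}{8}\sum_{j=1}^d\log\Big(1+\frac{\Vert\bm{a}_j\Vert\Vert\bm{b}_j\Vert}{\tau}\Big).
\end{equation}
Our main result assumes nothing about the sampling probabilities beyond \eqref{eq:k}.

\begin{theorem}\label{thm:main}
With probability at least $1-3e^{-n}$, the following hold for all $0<p\leq1$, all $\zeta>0$ with $\zeta\geq\Vert\M\Vert_\infty$, and all $d\geq\rank(\M)$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=24pt,itemsep=0pt]
\item If $\Sp{\M}\leq R$, then every solution $\Mh$ of \eqref{eq:con} satisfies
\begin{equation}\label{eq:main}
\Vert[\Mh]_\zeta-\M\Vert_\rho^2\leq C_0\,\nu^2n\Big(1+\frac{2R}{p\,\tau^p}\Big).
\end{equation}
\item If $q=\frac{2p}{2-p}$ and $\gamma\alpha^{p/2}=C_0\nu^2n\tau^{-p}/8$, then for every solution of \eqref{eq:pen} the product $\Mh=\A\B$ satisfies \eqref{eq:main} with $R=\Sp{\M}$.
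\item For every solution of \eqref{eq:log}, $\Vert[\A\B]_\zeta-\M\Vert_\rho^2\leq C_0\nu^2n(1+2\Lambda_\tau(\M))$. This implies \eqref{eq:main} with $R=\Sp{\M}$ for all $p$ at once.
\end{enumerate}
\end{theorem}

None of these estimators uses the individual probabilities $\rho_{ij}$.
To read the bound, let $m=n$ and $\nu=1$, and suppose every row and column receives $k=N/n\geq1$ observations in expectation. If $R=rn^p$ with $r\geq1$, then \eqref{eq:main} gives
\begin{equation}\label{eq:rate}
\frac1N\Vert[\Mh]_\zeta-\M\Vert_\rho^2\leq\frac{3C_0}{p}\,r\Big(\frac nN\Big)^{1-p/2}.
\end{equation}
Every matrix of rank at most $r$ with entries in $[-1,1]$ satisfies $\Sp{\M}\leq rn^p$.

For uniform sampling we can compare directly with \eqref{eq:old}.

\begin{corollary}\label{cor:unif}
Suppose $\rho_{ij}=\rho>0$ and $\M$ is feasible for \eqref{eq:con}. With probability at least $1-3e^{-n}$, every solution $\Mh$ satisfies
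\begin{align}
\Vert[\Mh]_\zeta-\M\Vert_F^2&\leq\frac Cp\,R\Big(\max\{\zeta,\epsilon\}^2\,\frac n\rho\Big)^{1-p/2},\label{eq:cor1}\\
\Vert\Mh-\M\Vert_F^2&\leq C\,R\Big(\max\{\hat\zeta,\epsilon\}^2\,\frac n\rho\Big)^{1-p/2}.\label{eq:cor2}
\end{align}
\end{corollary}

Inequality \eqref{eq:cor2} is \eqref{eq:old} without its logarithm, its first term, or its sample size condition, and its constant does not depend on $p$.
Inequality \eqref{eq:cor1} also removes $\Vert\Mh\Vert_\infty$. Clipping cannot be omitted there: if $\M=\bm{E}=\bm0$, then a single spike of height $R^{1/p}$ at an unobserved entry solves \eqref{eq:con}.

\subsection{Bound with arbitrary \textit{A} and \textit{B}}
An iterative method need not return a global solution. We derive Theorem~\ref{thm:main} from an inequality that holds at every point. Define the excess training error
\[
\mathcal{E}(\X)=\Vert\PO(\M_e-\X)\Vert_F^2-\Vert\PO(\M_e-\M)\Vert_F^2 .
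\]

\begin{theorem}\label{thm:any}
With probability at least $1-3e^{-n}$, for all $\X\in\R^{m\times n}$ and all $\zeta>0$ with $\zeta\geq\Vert\M\Vert_\infty$,
\begin{equation}\label{eq:any}
\Vert[\X]_\zeta-\M\Vert_\rho^2\leq4\,\mathcal{E}(\X)+C_0\nu^2n\big(1+\Lambda_\tau(\X-\M)\big).
\end{equation}
If $\X=\A\B$, then $\Lambda_\tau(\X-\M)\leq\Lambda_\tau(\M)+\sum_j\log(1+\Vert\bm{a}_j\Vert\Vert\bm{b}_j\Vert/\tau)$.
\end{theorem}

Thus each pair of columns is charged according to its size, and small columns cost almost nothing.
For example, under uniform noiseless sampling, any interpolant of width $d\geq\rank(\M)$ has root-mean-square error $O(\hat\zeta(nd\log n/N)^{1/2})$. The corresponding exponent in \cite[Theorem 4]{fan2019} is $1/4$.

The sampling part of the argument does not use the squared loss or the noise model.

\begin{theorem}\label{thm:loss}
Fix $0<\eta\leq1$ and $1$-Lipschitz functions $\ell_{ij}:\R\to[0,1]$. Let $L(\X)=\sum_{ij}\rho_{ij}\ell_{ij}(X_{ij})$ and $L_\Omega(\X)=\sum_{(i,j)\in\Omega}\ell_{ij}(X_{ij})$. With probability at least $1-2e^{-n}$, for all $\X$,
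\[
|L(\X)-L_\Omega(\X)|\leq\eta\big(L(\X)+L_\Omega(\X)\big)+\frac{504\,n}{\eta}\big(1+\Lambda_\theta(\eta\X)\big).
\]
\end{theorem}

Take $m=n$, $N=nk$, $1\leq r\leq k$, and $\eta=\sqrt{r/k}$. Then $(L(\X)-L_\Omega(\X))/N\leq\frac Cp\sqrt{rn/N}$ whenever $\Sp{\X}\leq r^{1-p/2}n^p$. In our sampling model, this is the rate of \cite{ledent2024} without its logarithms.

\section{FGSRs attain the minimax rate}
Call the sampling pattern \emph{$\kappa$-balanced} if its row sums are at most $\kappa N/m$ and its column sums are at most $\kappa N/n$. We may then take $k=\kappa N/m$. The individual probabilities can still be very uneven, and many can be zero.

\begin{theorem}\label{thm:minimax}
Fix any $\kappa$-balanced pattern with $N>0$, and let $k=\kappa N/m$. Suppose that $\epsilon\geq\zeta$, or that $\rho_{ij}\leq\frac12$ for all $i,j$. If $0<p\leq1$ and $R\geq(\sqrt\kappa\,\tau)^p$, then
\[
\inf_{\tilde{\M}}\ \sup_{\Vert\M\Vert_\infty\leq\zeta,\ \Sp{\M}\leq R}\E\Vert\tilde{\M}-\M\Vert_\rho^2\geq c_\kappa\min\Big\{\zeta^2N,\ \frac{\nu^2nR}{\tau^p}\Big\}.
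\]
Here $c_\kappa>0$ depends only on $\kappa$, and the infimum is over all estimators, which may know every $\rho_{ij}$.
\end{theorem}

A clipped estimate always has error at most $4\zeta^2N$. So the exceptional event in Theorem~\ref{thm:main} adds at most $12\zeta^2n^2e^{-n}\leq12\nu^2n$ to the expected error. Consequently the clipped solution of \eqref{eq:con} with $d=m$ attains the lower bound up to a factor $C_\kappa/p$.
When the noise is small, some condition like $\rho_{ij}\leq\frac12$ is needed, since a fully observed noiseless matrix is known exactly.
Earlier lower bounds \cite{negahban2012,koltchinskii2011,klopp2015} treat uniform sampling and vanish as $\epsilon\to0$.

\section{A smaller $p$ gives a strictly better rate}
Theorem~\ref{thm:minimax} compares different classes of matrices for different $p$. To compare the regularizers themselves, we fix the matrix.
Let $n=Lh$ for integers $h\geq1$ and $L\geq2$ with $L$ even, and let $\bm{J}$ be the all-ones matrix of order $n/2$. Set $\epsilon=1$ and
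\begin{equation}\label{eq:inst}
\M=\begin{bmatrix}\bm{J}&\bm{J}\\-\bm{J}&\bm{J}\end{bmatrix},\qquad
\rho_{ij}=\begin{cases}1&\text{in the $L$ diagonal blocks of order $h$,}\\ \rho_0:=10^{-6}\,p\,h^{p/2}/n&\text{elsewhere.}\end{cases}
\end{equation}
The matrix $\M$ has rank two, two equal singular values, and entries $\pm1$. All row and column sums of $(\rho_{ij})$ equal $k=N/n\in[h,2h]$.

\begin{theorem}\label{thm:sep}
For each $0<p\leq1$ there is $h_0(p)$ such that, for all $h\geq h_0(p)$ and all even $L$, the following holds for \eqref{eq:inst} with probability at least $0.9$. For every $\lambda>0$, every global minimizer $\Mh$ of
\begin{equation}\label{eq:sp}
\frac12\Vert\PO(\M_e-\X)\Vert_F^2+\lambda\Sp{\X},
\end{equation}
and every $\zeta\geq1$,
\[
\frac1N\Vert\Mh-\M\Vert_\rho^2\geq\frac1N\Vert[\Mh]_\zeta-\M\Vert_\rho^2\geq c\,p\Big(\frac nN\Big)^{1-p/2}.
\]
\end{theorem}

By \eqref{eq:var}, the theorem applies to \eqref{eq:pen} with $d=n$ and any $\gamma,\alpha>0$, even if they are chosen with knowledge of $\M$ and the data.
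On the same instance, Theorem~\ref{thm:main}(b) shows that FGSR with any exponent $p'\leq p$ has error at most $(C/p')(n/N)^{1-p'/2}$. So the exponent in \eqref{eq:rate} is exact, and every decrease in $p$ improves it.

In particular, consider the instance with $p=1$. The best-tuned nuclear norm has error of order $(n/N)^{1/2}$. FGSR with $q=1$ has error $O((n/N)^{2/3})$, and with $q=\frac12$ it has error $O((n/N)^{4/5})$.
Salakhutdinov and Srebro \cite{salakhutdinov2010} gave an earlier block example in which the nuclear norm performs poorly. That failure comes from uneven marginals and is repaired by weighting the norm with the marginals. In \eqref{eq:inst} the marginals are uniform, so this weighting has no effect.

\section{Conclusion}
This paper proved that factor group-sparse regularization completes matrices at the rate $(n/N)^{1-p/2}$ under every sampling pattern with balanced marginals.
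The rate is minimax optimal over Schatten-$p$ balls, and it is the exact worst-case rate of the Schatten-$p$ penalty already at rank two.
This establishes a worst-case form of the advantage over the nuclear norm that Fan et al.\ \cite{fan2019} observed in experiments.

Our guarantees are statistical. The proof of Theorem~\ref{thm:main} covers any feasible point whose objective is no larger than that of $\M$ (optimally factored), but we do not show that an efficient algorithm finds such a point when $p<1$.
We also do not know whether the factor $1/p$ in \eqref{eq:main} is needed.

{\small
\begin{thebibliography}{99}
\bibitem{fan2019} J.~Fan, L.~Ding, Y.~Chen, and M.~Udell. Factor group-sparse regularization for efficient low-rank matrix recovery. In \emph{NeurIPS}, 2019. arXiv:1911.05774.
\bibitem{giampouras2020} P.~Giampouras, R.~Vidal, A.~Rontogiannis, and B.~Haeffele. A novel variational form of the Schatten-$p$ quasi-norm. In \emph{NeurIPS}, 2020.
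\bibitem{chen2026} Y.~Chen, D.~Sun, and L.~Zhang. Error bound and convergence guaranteed inexact PALM algorithm for low-rank matrix optimization with factorized Schatten-$q$ quasi-norm regularization. arXiv:2606.29973, 2026.
\bibitem{negahban2012} S.~Negahban and M.~J. Wainwright. Restricted strong convexity and weighted matrix completion: Optimal bounds with noise. \emph{J. Mach. Learn. Res.}, 13, 2012.
\bibitem{rohde2011} A.~Rohde and A.~B. Tsybakov. Estimation of high-dimensional low-rank matrices. \emph{Ann. Statist.}, 39, 2011.
\bibitem{klopp2015} O.~Klopp. Matrix completion by singular value thresholding: sharp bounds. \emph{Electron. J. Stat.}, 9, 2015. arXiv:1502.00146.
\bibitem{liu2024} D.~Liu and H.~Weng. Sharp bounds for multiple models in matrix completion. arXiv:2411.13199, 2024.
\bibitem{foygel2011} R.~Foygel, R.~Salakhutdinov, O.~Shamir, and N.~Srebro. Learning with the weighted trace-norm under arbitrary sampling distributions. In \emph{NeurIPS}, 2011.
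\bibitem{ledent2024} A.~Ledent and R.~Alves. Generalization analysis of deep non-linear matrix completion. In \emph{ICML}, PMLR 235:26290--26360, 2024.
\bibitem{fazel2003} M.~Fazel, H.~Hindi, and S.~Boyd. Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. In \emph{American Control Conference}, 2003.
\bibitem{koltchinskii2011} V.~Koltchinskii, K.~Lounici, and A.~B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.}, 39, 2011.
\bibitem{salakhutdinov2010} R.~Salakhutdinov and N.~Srebro. Collaborative filtering in a non-uniform world: Learning with the weighted trace norm. In \emph{NeurIPS}, 2010.
\bibitem{bhatia1997} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{adler2007} R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem{bobkov1999} S.~G. Bobkov and F.~G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 163, 1999.
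\bibitem{vitale1996} R.~A. Vitale. The Wills functional and Gaussian processes. \emph{Ann. Probab.}, 24, 1996.
\bibitem{mourtada2023} J.~Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.
\bibitem{vanhandel2017} R.~van Handel. On the spectral norm of Gaussian random matrices. \emph{Trans. Amer. Math. Soc.}, 369, 2017. arXiv:1502.05003.
\bibitem{feige2005} U.~Feige and E.~Ofek. Spectral techniques applied to sparse random graphs. \emph{Random Structures Algorithms}, 27, 2005.
\bibitem{liang2015} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In \emph{COLT}, 2015.
\end{thebibliography}
}

\appendix
\section*{Supplement}

\section{Preliminaries}
We use three known results. All suprema below are of continuous functions on subsets of Euclidean space. By monotone convergence, it is therefore enough to state the probabilistic results for finite index sets.

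\paragraph{Rotfel'd inequality \cite{bhatia1997}}
If $f:[0,\infty)\to[0,\infty)$ is concave and $f(0)=0$, then $\X\mapsto\sum_jf(\sigma_j(\X))$ is subadditive. In particular, $\Sp{\cdot}$ and $\Lambda_t$ are subadditive. Since $(1+x)^p\leq1+x^p$, we also have $\log(1+x)\leq x^p/p$, and hence
\begin{equation}\label{eq:logp}
\Lambda_t(\X)\leq\frac{\Sp{\X}}{p\,t^p}.
\end{equation}
For completeness, we check \eqref{eq:var} for $0<q\leq2$. Since $\frac pq+\frac p2=1$, the weighted AM--GM inequality gives $\frac1qx^q+\frac\alpha2y^2\geq\frac{\alpha^{p/2}}{p}(xy)^p$ for $x,y\geq0$, with equality when $x^q=\alpha y^2$. Subadditivity gives $\sum_j(\Vert\bm{a}_j\Vert\Vert\bm{b}_j\Vert)^p\geq\Sp{\X}$. A suitably scaled SVD attains equality in both steps.

\paragraph{Sudakov--Fernique inequality \cite[Theorem 2.2.3]{adler2007}}
Let $(P_t)$ and $(Q_t)$ be centered Gaussian vectors with $\E(P_t-P_s)^2\leq\E(Q_t-Q_s)^2$ for all $s,t$. Then $\E\max_t(P_t-c_t)\leq\E\max_t(Q_t-c_t)$ for any constants $c_t$.

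\paragraph{Infimal convolution inequality \cite{bobkov1999}}
If $\bm{g}$ is a standard Gaussian vector and $F$ is Lipschitz, then
$\E\exp\inf_{\bm{y}}\{F(\bm{y})+\frac12\Vert\bm{g}-\bm{y}\Vert^2\}\leq\exp\E F(\bm{g})$.
Take $F(\bm{y})=\max_t\{\langle\bm{y},\bm{f}_t\rangle-c_t\}$. Since $\langle\bm{y},\bm{f}\rangle+\frac12\Vert\bm{g}-\bm{y}\Vert^2\geq\langle\bm{g},\bm{f}\rangle-\frac12\Vert\bm{f}\Vert^2$, we get
\begin{equation}\label{eq:wills}
\E\exp\max_t\Big\{\langle\bm{g},\bm{f}_t\rangle-\tfrac12\Vert\bm{f}_t\Vert^2-c_t\Big\}\leq\exp\E\max_t\big\{\langle\bm{g},\bm{f}_t\rangle-c_t\big\}.
\end{equation}
For $c_t=0$ this is the McMullen--Vitale bound on the Wills functional \cite{vitale1996,mourtada2023}.

\section{An exponential inequality}
The upper bounds all follow from Lemma~\ref{lem:exp} below. Its proof splits a matrix into a quantized part, which carries the large singular values, and a remainder of small nuclear norm. Related splittings of the spectrum are used in \cite{negahban2012,ledent2024}.
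Bounding the remainder through the operator norm of the sampled noise would lose a logarithmic factor when the sample is sparse. Instead, we discard the few rows and columns where the factors of the remainder are large, and we treat the rest by Gaussian comparison.

\begin{lemma}\label{lem:code}
For each $t>0$ there are countably many matrices $\bm{C}_w$ and numbers $l_w\geq0$ with $\sum_we^{-l_w}\leq2$ such that every $\X\in\R^{m\times n}$ has an index $w$ with
\[
l_w\leq18\,n\Lambda_t(\X),\qquad\Vert\X-\bm{C}_w\Vert_*\leq\tfrac32\,t\,\Lambda_t(\X).
\]
\end{lemma}
\begin{proof}
By scaling, let $t=1$. Let $s\geq1$ be an integer. A Euclidean ball of radius $2^{s/2}$ in dimension at most $n$ contains a net of mesh $2^{-s/2}/2$ with at most $(1+4\cdot2^s)^n\leq9^{sn}$ points. Outer products of net points form a set $\mathcal{N}_s$ of at most $81^{sn}$ matrices. Every rank-one matrix of norm at most $2^s$ is within nuclear distance $1$ of $\mathcal{N}_s$.

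An index $w$ is a finite, possibly empty, sequence of pairs $(s_j,\bm{N}_j)$ with $\bm{N}_j\in\mathcal{N}_{s_j}$. Put $\bm{C}_w=\sum_j\bm{N}_j$ and $l_w=6n\sum_js_j$. Since $\sum_{s\geq1}(81e^{-6})^{sn}\leq\frac12$, we have $\sum_we^{-l_w}\leq\sum_{r\geq0}2^{-r}=2$.

In the SVD of $\X$, drop the terms with $\sigma_j\leq1$. Approximate each remaining term in $\mathcal{N}_{s_j}$, where $s_j=\lceil\log_2\sigma_j\rceil\leq3\log(1+\sigma_j)$. The nuclear norm of the error is at most $\sum_j\min\{\sigma_j,1\}\leq\frac32\Lambda_1(\X)$.
\end{proof}

Call a pair $\bU\in\R^{m\times m}$, $\bV\in\R^{n\times m}$ \emph{$\beta$-light} if every row of $\bU$ and of $\bV$ has squared norm at most $\beta$. Below, the $g_{ij}$ are iid standard Gaussian variables, and $\sum_\Gamma$ is a sum over $(i,j)\in\Gamma$. The comparison process in the next proof is a rectangular variant of one due to van Handel \cite[Section 4.2]{vanhandel2017}.

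\begin{lemma}\label{lem:light}
Let $\beta>0$, and let $\Gamma\subset[m]\times[n]$ have at most $\beta^2$ entries in each row and column. Then
\[
\E\sup_{(\bU,\bV)\ \beta\textup{-light}}\Big\{\sum_\Gamma g_{ij}(\bU\bV^T)_{ij}-5\beta\big(\Vert\bU\Vert_F^2+\Vert\bV\Vert_F^2\big)\Big\}\leq n .
\]
\end{lemma}
\begin{proof}
For $\bm{z}=(\bm{x},\bm{y})\in\R^m\times\R^n$, let $P(\bm{z})=\sum_\Gamma g_{ij}x_iy_j$, and define
\[
F=\sup_{\bm{z}}\Big\{P(\bm{z})-\sum_{v=1}^{m+n}\big(2\beta z_v^2+z_v^4\big)\Big\}.
\]
For a light pair, substitute $\bm{z}=(\bU\bm{\omega},\bV\bm{\omega})$ and average over an independent standard Gaussian vector $\bm{\omega}$. We have $\E_{\bm\omega}z_v^4=3(\E_{\bm\omega}z_v^2)^2\leq3\beta\,\E_{\bm\omega}z_v^2$. So the supremum in the lemma is at most $F$, and it suffices to prove $\E F\leq n$.

Let $r_i=(\sum_{j:(i,j)\in\Gamma}y_j^2)^{1/2}$ and $s_j=(\sum_{i:(i,j)\in\Gamma}x_i^2)^{1/2}$. With independent standard Gaussian variables $\xi_i^{(1)},\xi_j^{(2)},\xi_i^{(3)},\xi_i^{(4)}$, define
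\[
Q(\bm{z})=\sum_i\xi_i^{(1)}x_ir_i+\sum_j\xi_j^{(2)}y_js_j+\frac{\sqrt\beta}{2}\sum_i\xi_i^{(3)}x_i^2+\frac{1}{2\sqrt\beta}\sum_i\xi_i^{(4)}r_i^2 .
\]
We compare the increments of $P$ and $Q$. Mark the quantities for a second point $\bm{z}'$ by primes, and put
\[
K=\sum_\Gamma(x_i^2-x_i'^2)(y_j^2-y_j'^2)=\sum_i(x_i^2-x_i'^2)(r_i^2-r_i'^2),
\]
\[
I_1=\frac14\sum_\Gamma(x_i-x_i')^2(y_j+y_j')^2,\qquad I_2=\frac14\sum_\Gamma(x_i+x_i')^2(y_j-y_j')^2 .
\]
The identity $2(xy-x'y')=(x-x')(y+y')+(x+x')(y-y')$ gives
$\E(P(\bm{z})-P(\bm{z}'))^2=I_1+I_2+K/2$.
The same identity and the triangle inequality $(r_i+r_i')^2\geq\sum_{j:(i,j)\in\Gamma}(y_j+y_j')^2$ give
\[
\sum_i(x_ir_i-x_i'r_i')^2\geq\frac14\sum_i(x_i-x_i')^2(r_i+r_i')^2+\frac K2\geq I_1+\frac K2 .
\]
Likewise $\sum_j(y_js_j-y_j's_j')^2\geq I_2+K/2$. Finally,
\[
\frac\beta4\sum_i(x_i^2-x_i'^2)^2+\frac1{4\beta}\sum_i(r_i^2-r_i'^2)^2\geq-\frac K2 .
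\]
Adding these three bounds shows that $\E(Q(\bm{z})-Q(\bm{z}'))^2\geq\E(P(\bm{z})-P(\bm{z}'))^2$. By the Sudakov--Fernique inequality, we may replace $P$ by $Q$ when bounding $\E F$.

Now use $\xi x r\leq\frac\beta2x^2+\frac1{2\beta}\xi^2r^2$ in the first two sums of $Q$, and collect the coefficient of each $z_v^2$. This gives
\[
Q(\bm{z})\leq\sum_vz_v^2\Big(\frac\beta2+\frac{S_v}{2\beta}+G_v\Big).
\]
Here $S_v$ is chi-squared with at most $\beta^2$ degrees of freedom, $G_v$ is centered Gaussian with variance at most $\beta/4$, and neither depends on $\bm{z}$. Since $\E S_v\leq\beta^2$ and $G_v-\beta\leq G_v^2/(4\beta)$, the coefficient of $z_v^2$ is at most $2\beta+T_v$, where
\[
T_v=\frac{S_v-\E S_v}{2\beta}+\frac{G_v^2}{4\beta},\qquad
\E T_v^2\leq2\cdot\frac{2\beta^2}{4\beta^2}+2\cdot\frac{3(\beta/4)^2}{16\beta^2}\leq2 .
\]
As $T_vz_v^2-z_v^4\leq T_v^2/4$, we conclude that $\E F\leq(m+n)/2\leq n$.
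\end{proof}

\begin{lemma}\label{lem:exp}
Let $\Gamma\subset[m]\times[n]$ be a random set, independent of $(g_{ij})$, whose entries are included independently. Suppose the expected number of its entries in each row and column is at most $2k$. Let $f_{ij}:\R\to\R$ be $1$-Lipschitz. Then
\[
\E\exp\sup_{\X}\Big\{\sum_\Gamma\big(g_{ij}f_{ij}(X_{ij})-f_{ij}(X_{ij})^2\big)-252\,n\Lambda_\theta(\X)\Big\}\leq e^{5n}.
\]
\end{lemma}
\begin{proof}
Put $\beta=7\sqrt k$ and $t=n/\beta=\theta/7$. By concavity $\Lambda_t\leq7\Lambda_\theta$, so it suffices to prove the bound with the penalty $36n\Lambda_t(\X)$. Call the resulting supremum $Z$.

\emph{Step 1: crowded lines.}
A \emph{line} is a row or a column. As in \cite{feige2005}, we first trim lines with many observations. Let $\Gamma_0$ consist of the entries of $\Gamma$ whose row and column each contain at most $\beta^2$ entries of $\Gamma$, and let $e_0=|\Gamma\setminus\Gamma_0|$. If a given line contains $D$ entries of $\Gamma$, then
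\[
\E\exp\big(2D\,\mathbf{1}\{D>\beta^2\}\big)\leq1+\E e^{3D-\beta^2}\leq1+\exp\big(2k(e^3-1)-49k\big)\leq2 .
\]
The row counts are mutually independent, and so are the column counts. The Cauchy--Schwarz inequality therefore gives $\E e^{e_0}\leq2^{(m+n)/2}\leq e^n$. From now on we condition on $\Gamma$.

\emph{Step 2: decomposition of $\X$.}
Given $\X$, take $w$ from Lemma~\ref{lem:code}. By the SVD, write $\X-\bm{C}_w=\bU_0\bV_0^T$ with
\[
\beta\big(\Vert\bU_0\Vert_F^2+\Vert\bV_0\Vert_F^2\big)=2\beta\Vert\X-\bm{C}_w\Vert_*\leq3n\Lambda_t(\X).
\]
Let $S$ be the set of lines whose corresponding row of $\bU_0$ or $\bV_0$ has squared norm above $\beta$. Then $\beta^2|S|\leq3n\Lambda_t(\X)$. Setting those rows to zero gives a $\beta$-light pair $(\bU,\bV)$, and
\begin{equation}\label{eq:budget}
l_w+\beta^2|S|+5\beta\big(\Vert\bU\Vert_F^2+\Vert\bV\Vert_F^2\big)\leq(18+3+15)\,n\Lambda_t(\X)=36\,n\Lambda_t(\X).
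\end{equation}
Let $\Gamma_S$ consist of the entries of $\Gamma_0$ that lie on no line of $S$. Then $\X=\bm{C}_w+\bU\bV^T$ on $\Gamma_S$, and $|\Gamma\setminus\Gamma_S|\leq e_0+\beta^2|S|$.

\emph{Step 3: summation.}
For each index $w$ and each set $S$ of lines, define
\[
Z_{w,S}=\sup_{(\bU,\bV)\ \beta\text{-light}}\Big\{\sum_{\Gamma_S}\big(g_{ij}f_{ij}-\tfrac12f_{ij}^2\big)-5\beta\big(\Vert\bU\Vert_F^2+\Vert\bV\Vert_F^2\big)\Big\},
\]
where $f_{ij}$ is evaluated at $(\bm{C}_w+\bU\bV^T)_{ij}$. Since the $f_{ij}$ are $1$-Lipschitz, the increments of $\sum_{\Gamma_S}g_{ij}f_{ij}$ have variance at most those of $\sum_{\Gamma_S}g_{ij}(\bU\bV^T)_{ij}$. So \eqref{eq:wills}, the Sudakov--Fernique inequality, and Lemma~\ref{lem:light} give $\E e^{Z_{w,S}}\leq e^n$.

On $\Gamma\setminus\Gamma_S$ we use $gf-f^2\leq g^2/4$. Together with \eqref{eq:budget}, this yields
\[
e^Z\leq\sum_w\sum_Se^{-l_w-\beta^2|S|}\exp\Big(\sum_{\Gamma\setminus\Gamma_S}\frac{g_{ij}^2}{4}\Big)\,e^{Z_{w,S}} .
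\]
The last two factors are independent, and $\E e^{g_{ij}^2/4}=\sqrt2\leq e$. There are $2^{m+n}$ sets $S$. Hence
\[
\E[e^Z\mid\Gamma]\leq2\cdot2^{m+n}\,e^{e_0}e^n\leq e^{4n+e_0}.
\]
Averaging over $\Gamma$ and using Step 1 completes the proof.
\end{proof}

\section{Proofs of the upper bounds}

\subsection{Proof of Theorem \ref{thm:loss}}
We symmetrize while keeping a negative term, as in \cite{liang2015}. Let $\delta_{ij}=\mathbf{1}\{(i,j)\in\Omega\}$, fix $\iota\in\{-1,1\}$, and put
\[
T=\sup_{\X}\Big\{\frac\eta2\sum_{ij}\big[\iota(\rho_{ij}-\delta_{ij})-\eta(\rho_{ij}+\delta_{ij})\big]\ell_{ij}(X_{ij})-252\,n\Lambda_\theta(\eta\X)\Big\}.
\]
The quantity $e^T$ is convex in the coefficients $\rho_{ij}$ that appear in this formula. By Jensen's inequality, replacing them by an independent copy $\delta'_{ij}$ of $\delta_{ij}$ can only increase $\E e^T$.

Let $\Gamma=\{(i,j):\delta_{ij}\neq\delta_{ij}'\}$. Its entries are included independently, with probabilities at most $2\rho_{ij}$. Given $\Gamma$, the variables $\iota(\delta'_{ij}-\delta_{ij})$ on $\Gamma$ are independent uniform signs, so we may represent them as $\operatorname{sign}(g_{ij})$. On $\Gamma$ we have $\delta_{ij}+\delta_{ij}'=1$. The terms outside $\Gamma$ are nonpositive and can be dropped.
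Since $\operatorname{sign}(g)=\sqrt{\pi/2}\,\E[g\mid\operatorname{sign}(g)]$, a second use of Jensen's inequality gives
\[
\E e^T\leq\E\exp\sup_{\X}\Big\{\sum_\Gamma\Big(\eta\sqrt{\pi/8}\,g_{ij}-\frac{\eta^2}{2}\Big)\ell_{ij}(X_{ij})-252\,n\Lambda_\theta(\eta\X)\Big\}.
\]
The functions $f_{ij}(x)=\eta\sqrt{\pi/8}\,\ell_{ij}(x/\eta)$ are $1$-Lipschitz and satisfy $f_{ij}(\eta x)^2\leq\frac{\eta^2}{2}\ell_{ij}(x)$. Lemma~\ref{lem:exp}, applied in the variable $\eta\X$, gives $\E e^T\leq e^{5n}$. So $T\leq6n$ with probability at least $1-e^{-n}$. Multiply by $2/\eta$ and take a union bound over $\iota$. \qed

\subsection{Proof of Theorem \ref{thm:any}}
Write $E_{ij}=\epsilon g_{ij}$. Apply Lemma~\ref{lem:exp} with $\Gamma=\Omega$ and $f_{ij}(x)=x$. By Markov's inequality, with probability at least $1-e^{-n}$, every matrix $\bm{W}$ satisfies
\begin{equation}\label{eq:ev1}
\sum_\Omega g_{ij}W_{ij}\leq\Vert\PO(\bm{W})\Vert_F^2+252\,n\big(1+\Lambda_\theta(\bm{W})\big).
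\end{equation}
Next apply Theorem~\ref{thm:loss} with $\eta=\frac13$ and $\ell_{ij}(x)=\min\{x^2/4,1\}$. With probability at least $1-2e^{-n}$, every $\bm{W}$ satisfies
\begin{equation}\label{eq:ev2}
\sum_{ij}\rho_{ij}\min\{W_{ij}^2,4\}\leq2\Vert\PO(\bm{W})\Vert_F^2+9072\,n\big(1+\Lambda_\theta(\bm{W})\big).
\end{equation}
Neither event depends on $\zeta$. Suppose both hold, and put $\bD=\X-\M$ and $\Phi=\nu^2n(1+\Lambda_\tau(\bD))$.

Taking $\bm{W}=\bD/(4\nu)$ in \eqref{eq:ev1} and using $\epsilon\leq\nu$, we get
$\sum_\Omega E_{ij}\Delta_{ij}\leq\frac14\Vert\PO(\bD)\Vert_F^2+1008\,\Phi$. Therefore
\[
\mathcal{E}(\X)=\Vert\PO(\bD)\Vert_F^2-2\sum_\Omega E_{ij}\Delta_{ij}\geq\tfrac12\Vert\PO(\bD)\Vert_F^2-2016\,\Phi .
\]
Each entry of $[\X]_\zeta-\M$ has absolute value at most $\min\{|\Delta_{ij}|,2\nu\}$. So \eqref{eq:ev2} with $\bm{W}=\bD/\nu$ gives
\[
\Vert[\X]_\zeta-\M\Vert_\rho^2\leq2\Vert\PO(\bD)\Vert_F^2+9072\,\Phi\leq4\,\mathcal{E}(\X)+17136\,\Phi .
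\]
This proves \eqref{eq:any}. The last claim of the theorem follows from the subadditivity of $\Lambda_\tau$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
We work on the event of Theorem~\ref{thm:any}. By subadditivity and \eqref{eq:logp},
\begin{equation}\label{eq:sub}
\Lambda_\tau(\Mh-\M)\leq\Lambda_\tau(\Mh)+\Lambda_\tau(\M)\leq\frac{\Sp{\Mh}+\Sp{\M}}{p\,\tau^p}.
\end{equation}
In (a), $\M$ is feasible, so $\mathcal{E}(\Mh)\leq0$, and the right side of \eqref{eq:sub} is at most $2R/(p\tau^p)$.

In (b), compare the solution with a factorization of $\M$ that attains \eqref{eq:var}. This gives
\[
4\,\mathcal{E}(\Mh)\leq\frac{8\gamma\alpha^{p/2}}{p}\big(\Sp{\M}-\Sp{\Mh}\big)=C_0\nu^2n\,\frac{\Sp{\M}-\Sp{\Mh}}{p\,\tau^p}.
\]
Insert this and \eqref{eq:sub} in \eqref{eq:any}. The terms in $\Sp{\Mh}$ cancel.

In (c), the sum in \eqref{eq:log} is at least $\Lambda_\tau(\A\B)$, with equality for an SVD. So $\Mh=\A\B$ satisfies $4\,\mathcal{E}(\Mh)\leq C_0\nu^2n(\Lambda_\tau(\M)-\Lambda_\tau(\Mh))$. Conclude by \eqref{eq:any}, the first inequality in \eqref{eq:sub}, and \eqref{eq:logp}. \qed

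\subsection{Proof of Corollary \ref{cor:unif}}
Here $k=\rho n$, so $\tau^2=\nu^2n/\rho$. For \eqref{eq:cor2} we take $\zeta=\hat\zeta$. This is allowed because Theorem~\ref{thm:any} holds for all $\zeta$ at once, and the case $\hat\zeta=0$ is trivial.

If $R\leq\tau^p$, then $\Vert\Mh-\M\Vert_F^2\leq4R^{2/p}\leq4R\tau^{2-p}$, and clipping does not increase the error. So assume $R>\tau^p$. Dividing \eqref{eq:main} by $\rho$ gives \eqref{eq:cor1}.

For \eqref{eq:cor2}, note that $[\Mh]_{\hat\zeta}=\Mh$. With $x_j=\sigma_j(\Mh-\M)/\tau$, inequality \eqref{eq:any} gives $\sum_jx_j^2\leq C_0+C_0\sum_jx_j$. Considering $x\geq2C_0$ and $0\leq x<2C_0$ separately shows that $C_0x\leq\frac12x^2+2C_0^2x^p$. Since $\sum_jx_j^p\leq2R/\tau^p$, we obtain
\[
\sum_jx_j^2\leq2C_0+8C_0^2R/\tau^p\leq CR/\tau^p .
\]
Multiplying by $\tau^2$ gives \eqref{eq:cor2}. \qed

\section{Proof of Theorem \ref{thm:minimax}}
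We use matrices with repeated rows, as in \cite{koltchinskii2011}. To handle an arbitrary pattern, we group the rows at random. Let $\bar\rho=N/(mn)$ and $\bar\tau=\sqrt\kappa\,\tau=\nu\sqrt{n/\bar\rho}$. Define the positive integers
\[
h=\min\Big\{m,\Big\lfloor\frac{\nu^2}{\zeta^2\bar\rho}\Big\rfloor\Big\},\qquad
r=\min\Big\{\Big\lfloor\frac{R}{\bar\tau^p}\Big\rfloor,\Big\lfloor\frac mh\Big\rfloor\Big\}.
\]
Choose $r$ disjoint groups of $h$ rows uniformly at random, and reveal them to the estimator. A \emph{cell} is the intersection of a group with a column. Let $\M$ be constant on each cell, with independent uniform values $\pm\zeta$, and zero outside the groups. Then $\rank(\M)\leq r$, so
\[
\Sp{\M}\leq r^{1-p/2}\Vert\M\Vert_F^p=r(\zeta^2hn)^{p/2}\leq r\bar\tau^p\leq R .
\]

Fix the groups and a cell, and let $\mu$ be the sum of $\rho_{ij}$ over the cell. Data outside the cell are independent of its value and of the data inside it. Let $P_+$ and $P_-$ be the two possible laws of the data in the cell. Their Hellinger affinity is
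\[
\int\sqrt{dP_+\,dP_-}=\prod_{(i,j)\text{ in the cell}}(1-\rho_{ij}u),\qquad u=1-e^{-\zeta^2/(2\epsilon^2)}\leq\frac{\zeta^2}{\nu^2},
\]
with $u=1$ if $\epsilon=0$. Under either hypothesis of the theorem, $\rho_{ij}u\leq\frac12$. Since $1-x\geq e^{-2x}$ on $[0,\frac12]$, the affinity is at least $\exp(-2\mu\zeta^2/\nu^2)$. Any estimate of the value of the cell therefore has average squared error at least
\[
\zeta^2\int\min\{dP_+,dP_-\}\geq\frac{\zeta^2}{2}\Big(\int\sqrt{dP_+\,dP_-}\Big)^2\geq\frac{\zeta^2}{2}\exp(-4\mu\zeta^2/\nu^2).
\]

Now fix $(i,j)$. Row $i$ belongs to a group with probability $rh/m$. Given that it does, each other row lies in the same group with probability at most $h/m$. So the cell containing $(i,j)$ satisfies
\[
\E\mu\leq1+\frac hm\cdot\frac{\kappa N}{n}=1+\kappa h\bar\rho\leq(1+\kappa)\frac{\nu^2}{\zeta^2}.
\]
Apply Jensen's inequality and sum over $(i,j)$ with weights $\rho_{ij}$. The average risk of any estimator is at least
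\[
\tfrac12e^{-4(1+\kappa)}\,\zeta^2N\,\frac{rh}{m}.
\]
If $r=\lfloor m/h\rfloor$, then $rh/m\geq\frac12$. Otherwise $h<m$, so $h\geq\nu^2/(2\zeta^2\bar\rho)$, and also $r\geq R/(2\bar\tau^p)$. In that case
\[
\zeta^2N\,\frac{rh}{m}=\zeta^2\bar\rho\,nrh\geq\frac{\nu^2nR}{4\bar\tau^p}\geq\frac{\nu^2nR}{4\sqrt\kappa\,\tau^p},
\]
where we used $\kappa\geq1$. This proves the theorem. \qed

\section{Proof of Theorem \ref{thm:sep}}
We show that a small $\lambda$ fits the noise in the diagonal blocks, while a large $\lambda$ shrinks the second singular value of $\M$. The first inequality in the theorem holds because clipping does not increase the error. Since $N=nk$ and $h\leq k\leq2h$, it remains to show
\begin{equation}\label{eq:goal}
\Vert[\Mh]_\zeta-\M\Vert_\rho^2\geq c\,p\,nh^{p/2}.
\end{equation}
The standard singular value inequalities used below can be found in \cite{bhatia1997}. Put $\delta=3/\sqrt h$, and take $h$ large enough that $\delta^p\leq\frac1{20}$.

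\paragraph{A good event}
Write $\Y=\M_e$. For any matrix $\X$, let $\X_l$ be its $l$th diagonal block. Take SVDs $\Y_l=\sum_{j=1}^hy_{lj}\bm{u}_{lj}\bm{v}_{lj}^T$ with $y_{l1}\geq y_{l2}\geq\cdots$, and regard the singular vectors as vectors in $\R^n$ supported on block $l$. Let $\Omega'$ be the part of $\Omega$ outside the diagonal blocks, and define
\[
H=\Vert\mathcal{P}_{\Omega'}(\Y)\Vert_F^2+\sum_{l\neq l'}\sum_{j=1}^hy_{lj}y_{l'j}\Vert\mathcal{P}_{\Omega'}(\bm{u}_{lj}\bm{v}_{l'j}^T)\Vert_F^2 .
\]
The set $\Omega'$ is independent of $\Y$, and $\E Y_{ij}^2=2$. Hence
\[
\E H\leq2\rho_0n^2+\rho_0\,\E\sum_j\Big(\sum_ly_{lj}\Big)^2\leq2\rho_0n^2+\rho_0L\sum_l\E\Vert\Y_l\Vert_F^2=4\rho_0n^2 .
\]
For large $h$, the following three events hold together with probability at least $0.9$:
\begin{enumerate}[label=(\roman*),leftmargin=28pt,itemsep=0pt]
\item $H\leq100\rho_0n^2=10^{-4}\,p\,nh^{p/2}$;
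\item $\sum_l\sigma_1(\bm{E}_l)\leq3L\sqrt h=\delta n$;
\item at least $nh/8$ of the $nh$ entries in the diagonal blocks have $E_{ij}\leq-1$.
\end{enumerate}
Indeed, (i) fails with probability at most $0.04$ by Markov's inequality. The variables $\sigma_1(\bm{E}_l)$ are independent, with mean at most $2\sqrt h$ and variance at most $1$, and $\mathbb{P}(E_{ij}\leq-1)>0.15$. So (ii) and (iii) fail with probability $O(1/h)$ by Chebyshev's inequality. These events do not involve $\lambda$, and the rest of the proof is deterministic.

\paragraph{Comparison matrices}
Let $0\leq s_{lj}\leq y_{lj}$ be arbitrary. Put $w_j=\sum_ls_{lj}$ for $j\leq h$, and $w_j=0$ for $j>h$. Each $\M_l$ is the all-ones matrix of order $h$. So Weyl's inequality and (ii) give
\begin{equation}\label{eq:w}
w_1\leq1.05\,n,\qquad w_j\leq\delta n\quad(j\geq2).
\end{equation}
For independent uniform signs $\omega_{lj}$, consider
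\[
\X^\omega=\sum_{j=1}^h\Big(\sum_l\omega_{lj}\sqrt{s_{lj}}\,\bm{u}_{lj}\Big)\Big(\sum_l\omega_{lj}\sqrt{s_{lj}}\,\bm{v}_{lj}\Big)^T .
\]
Its singular values are the $w_j$, and its $l$th diagonal block is $\sum_js_{lj}\bm{u}_{lj}\bm{v}_{lj}^T$. Moreover,
\[
\E_\omega\Vert\mathcal{P}_{\Omega'}(\X^\omega)\Vert_F^2=\sum_{l\neq l'}\sum_js_{lj}s_{l'j}\Vert\mathcal{P}_{\Omega'}(\bm{u}_{lj}\bm{v}_{l'j}^T)\Vert_F^2 .
\]
Thus $\frac12\Vert\mathcal{P}_{\Omega'}(\Y-\X^\omega)\Vert_F^2\leq H$ for some choice of signs. Since $\Mh$ minimizes \eqref{eq:sp},
\begin{equation}\label{eq:comp}
\frac12\Vert\PO(\Y-\Mh)\Vert_F^2+\lambda\Sp{\Mh}\leq\frac12\sum_{l,j}(y_{lj}-s_{lj})^2+H+\lambda\sum_jw_j^p .
\end{equation}
We distinguish two cases according to $\lambda_0=10^{-3}n^{1-p}h^{p/2}$.

\paragraph{Case 1: $\lambda\leq\lambda_0$}
Take $s_{lj}=y_{lj}$. By \eqref{eq:w}, $\sum_jw_j^p\leq5n^ph^{1-p/2}$. So \eqref{eq:comp} and (i) give $\Vert\PO(\Y-\Mh)\Vert_F^2\leq0.011\,nh$. At most $0.044\,nh$ observed entries can therefore have $|Y_{ij}-\hat M_{ij}|>\frac12$.
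By (iii), at least $0.08\,nh$ entries of the diagonal blocks have $Y_{ij}\leq0$ and $\hat M_{ij}\leq\frac12$. At these entries $M_{ij}=\rho_{ij}=1$. Hence $\Vert[\Mh]_\zeta-\M\Vert_\rho^2\geq0.02\,nh$, which implies \eqref{eq:goal}.

\paragraph{Case 2: $\lambda>\lambda_0$}
Write $\sigma_j=\sigma_j(\Mh)$ and take $s_{lj}=\min\{\sigma_j(\Mh_l),y_{lj}\}$. Then $(w_j)$ is nonincreasing. By Mirsky's inequality,
\[
\sum_{l,j}(y_{lj}-s_{lj})^2\leq\sum_{l,j}\big(y_{lj}-\sigma_j(\Mh_l)\big)^2\leq\sum_l\Vert\Y_l-\Mh_l\Vert_F^2\leq\Vert\PO(\Y-\Mh)\Vert_F^2 .
\]
So \eqref{eq:comp} and (i) give
\begin{equation}\label{eq:total}
\sum_j\sigma_j^p\leq\sum_jw_j^p+\frac{H}{\lambda_0}\leq\sum_jw_j^p+\frac{p}{10}n^p .
\end{equation}

We next compare the tails of the two sequences. For an integer $t\geq0$, let $\bm{T}$ be the SVD of $\Mh$ truncated to $t$ terms. Each block $\bm{T}_l$ has rank at most $t$. The Eckart--Young--Mirsky theorem and the pinching inequality give
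\[
\sum_{j>t}w_j\leq\sum_l\sum_{j>t}\sigma_j(\Mh_l)\leq\sum_l\Vert\Mh_l-\bm{T}_l\Vert_*\leq\Vert\Mh-\bm{T}\Vert_*=\sum_{j>t}\sigma_j .
\]
For $u>0$, a nonnegative nonincreasing sequence $(x_j)$ with finite support satisfies
\[
\sum_{j>t}\min\{x_j,u\}=\min_{t'\geq t}\Big\{(t'-t)u+\sum_{j>t'}x_j\Big\}.
\]
Also, $x^p=p(1-p)\int_0^\infty\min\{x,u\}\,u^{p-2}\,du$ for $0<p<1$. It follows that $\sum_{j>t}w_j^p\leq\sum_{j>t}\sigma_j^p$ for every $t$, which we already know when $p=1$. Subtracting this from \eqref{eq:total} gives
\begin{equation}\label{eq:head}
\sum_{j\leq t}\sigma_j^p\leq\sum_{j\leq t}w_j^p+\frac{p}{10}n^p\qquad\text{for all }t\geq1 .
\end{equation}

We draw two conclusions from \eqref{eq:head}. First, the case $t=2$ and \eqref{eq:w} give
\[
2(\sigma_1\sigma_2)^{p/2}\leq\sigma_1^p+\sigma_2^p\leq(1.05^p+0.15)\,n^p\leq2(0.6\,n)^p .
\]
The last step holds because $2\cdot0.6^p-1.05^p$ is decreasing in $p$ and equals $0.15$ at $p=1$. Thus
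\begin{equation}\label{eq:det}
\sigma_1\sigma_2\leq0.36\,n^2 .
\end{equation}
Second, \eqref{eq:head} says that $(\sigma_j^p)$ is weakly majorized by $(w_1^p+\frac p{10}n^p,w_2^p,w_3^p,\dots)$. The function $x\mapsto x^{2/p}$ is convex and increasing, so
\[
\Vert\Mh\Vert_F^2\leq(1.05\,n)^2\Big(1+\frac p{10}\Big)^{2/p}+h\delta^2n^2\leq11n^2 .
\]
Since $\Vert\M\Vert_F=n$, it follows that $\Vert\Mh-\M\Vert_F\leq5n$.

Let $\bm{Q}\in\R^{n\times2}$ have as columns the normalized indicators of the two halves of $[n]$. The entries of $\bm{Q}^T\Mh\bm{Q}$ are $n/2$ times the averages of $\Mh$ over the four quadrants. If the average of $M_{ij}\hat M_{ij}$ exceeded $0.85$ on all four quadrants, then the sign pattern of $\M$ would give
\[
\sigma_1\sigma_2\geq|\det(\bm{Q}^T\Mh\bm{Q})|>2\cdot0.85^2\cdot\frac{n^2}{4}>0.36\,n^2,
\]
contrary to \eqref{eq:det}. So on some quadrant the numbers $(1-M_{ij}\hat M_{ij})_+$ sum to at least $0.15\,n^2/4$. Those that exceed $0.05$ then sum to at least $n^2/40$. Each is at most $|\hat M_{ij}-M_{ij}|$, so by the Cauchy--Schwarz inequality their number is at least
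\[
\frac{(n^2/40)^2}{25n^2}=\frac{n^2}{40000}.
\]
At each of these entries $M_{ij}\hat M_{ij}<0.95$, so the clipped estimate differs from $M_{ij}$ by at least $0.05$. Every entry has $\rho_{ij}\geq\rho_0$. Therefore
\[
\Vert[\Mh]_\zeta-\M\Vert_\rho^2\geq\frac{\rho_0n^2}{400\cdot40000}=c\,p\,nh^{p/2},
\]
which is \eqref{eq:goal}. \qed

\end{document}
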